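# Forward Latency of Local Spike-based Backpropagation in Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-based implicit differentiation on the equilibrium state (SPIDE) trains spiking neural networks in two stages. A forward stage of $T$ steps leaves a mask at each neuron, and a backward stage sends error spikes through these masks. We study how accurate this and other local two-stage schemes can be, however long the backward stage runs. We consider infinitely wide feedforward integrate-and-fire networks of depth $L$ at Gaussian initialization. Accuracy is measured by the alignment, the squared cosine with the equilibrium gradient of the first layer.

At every weight scale, the alignment of SPIDE is at most $\mathrm e^{-c(L-1)}$ for all $T$, so its update does not converge to the gradient. For weight scales below an absolute constant, we determine how far this can be improved. Schemes that keep each neuron's final firing rate and membrane potential need $T=\Theta(L)$ steps for constant alignment. Schemes that keep its entire input history still need $T=\Omega(L^{2/3})$. With uniformly random initial potentials, an explicit mask attains the last bound up to a factor $(\log L)^{5/6}$. In the same networks, the firing rates have root mean square error at most $2/T$ at every depth.

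## 1. Introduction

Spiking neural networks (SNNs) communicate by discrete events, and their cost grows with the number of time steps. If training is also to be carried out with spikes, we need to know how many steps a gradient requires.

SPIDE (Xiao et al., 2023) gives a spike-based way to compute the gradient of the network's equilibrium firing rates. Its analysis concerns the backward stage, in which ternary neurons solve a linear system. That system contains masks, which say which neurons are neither silent nor saturated at equilibrium. The analysis takes the masks to be correct, while the algorithm estimates them from the forward spike counts.

This difference matters because a mask is a discontinuous function of the rate. One stray spike changes a rate by $1/T$, but it can change a mask from 0 to 1. Mask errors also accumulate over layers, even when rate errors do not.

In this work, we show that the masks set a limit that no local backward stage can overcome, and we find that limit. All results are for infinitely wide Gaussian feedforward networks. A scheme is local if each neuron uses only its own forward record and the errors that reach it through the transposed weights, treating positive and negative errors symmetrically. Our contributions are as follows.

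1. We give an exact formula for the best alignment that a given forward record allows (Theorem 1).
2. We prove that the SPIDE mask is inconsistent. At every weight scale, its alignment decays exponentially with depth, uniformly in the lengths of both stages (Theorem 2).
3. For small fixed weight scales, we prove that constant alignment requires $T=\Omega(L)$ if neurons keep their final state, and $T=\Omega(L^{2/3})$ for every local scheme (Theorem 3).
4. In the same regime, we give masks that attain these bounds with an exact backward stage. The second needs random initial potentials and loses a logarithmic factor (Theorem 4).

## 2. Related Work

**Training and convergence of SNNs.** SPIDE builds on implicit differentiation on the equilibrium state (Xiao et al., 2021). SpikeGrad (Thiele et al., 2020) also propagates errors by spikes, using modified neurons. Quantitative convergence of firing rates was studied by Chou et al. (2019) and recently by Oh and Lee (2026). Such bounds do not imply convergence of the masks.

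Stray spikes caused by uneven input are well known (Xiao et al., 2021, 2023; Bu et al., 2022). Hao et al. (2023) detect them from the residual membrane potential to improve inference. Rate-based training methods evaluate the activation derivative at the average input current (Meng et al., 2022), and our first mask is essentially that rule. Our contribution for that mask is the proof that it is optimal in its class.

**Wide random networks.** Schoenholz et al. (2017) analyze depth scales by mean-field theory. Balduzzi et al. (2017) show that gradients at different inputs decorrelate as their masks disagree. Blumenfeld et al. (2019) find numerically that the signal propagation depth of a network with $N$ activation levels grows like $N^{1.82}$. Our bounds concern the best gradient estimate over all local backward stages. We pass to infinite width using Yang (2020).

**Sigma–delta modulation.** A neuron with constant input is a first-order sigma–delta modulator, for which the mean squared decoding error has order $T^{-3}$ (Gray, 1989; Hein et al., 1992; Güntürk et al., 2001). This is the closest earlier result, and it is the source of our exponent. Hidden neurons, however, receive fluctuating inputs that repeatedly overload them. We show that the $T^{-3}$ law for linear decoding survives, up to logarithms and uniformly in depth, under the assumptions of Theorem 4(b). We are not aware of earlier lower bounds on forward latency that hold for all local backward stages.

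*Table 1: Forward steps needed for alignment $1/2$ at large depth $L$. The last two rows assume a small fixed weight scale.*

| Record kept by a neuron | Necessary | Sufficient |
|---|---|---|
| SPIDE mask | no $T$ suffices | none |
| Final rate and potential | $\Omega(L)$ | $O(L)$ |
| Entire input history | $\Omega(L^{2/3})$ | $O(L^{2/3}\log^{5/6}L)$, with random initial potentials |

## 3. Preliminaries

### 3.1. Spiking Neural Network Models

We use integrate-and-fire neurons with the symmetric reset of SPIDE, in units where the threshold is $1/2$ and a spike subtracts 1. Given currents $I_1,\dots,I_T$, a neuron follows

$$
s_t=\mathbf 1\{u_{t-1}+I_t\ge \tfrac12\},\qquad u_t=u_{t-1}+I_t-s_t,\qquad u_0=U. \tag{1}
$$

Write $N_t=\sum_{\tau\le t}s_\tau$ and $X_t=\sum_{\tau\le t}I_\tau$, so that $N_t+u_t=U+X_t$. Under the *zero start*, which SPIDE uses, $U=0$. Under the *random start*, the initial potentials are independent and uniform on $[-\frac12,\frac12)$.

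The network has $L$ layers of width $n$. Layer $l$ receives $\mathbf I^l_t=\mathbf F^l\mathbf s^{l-1}_t+\mathbf b^l$, where $\mathbf s^0_t=\mathbf x$ is a constant input. With $\boldsymbol\alpha^0=\mathbf x$, the equilibrium currents, rates and masks are

$$
\boldsymbol\mu^l=\mathbf F^l\boldsymbol\alpha^{l-1}+\mathbf b^l,\qquad \boldsymbol\alpha^l=\min(1,\max(0,\boldsymbol\mu^l)),\qquad \mathbf m^l=\mathbf 1\{0<\boldsymbol\mu^l<1\}.
$$

### 3.2. Background about the SPIDE Training Method

For the objective $\mathbf g^\top\boldsymbol\alpha^L$, the gradient with respect to $\mathbf b^l$ is given by

$$
\boldsymbol\delta^L=\mathbf m^L\odot\mathbf g,\qquad \boldsymbol\delta^l=\mathbf m^l\odot(\mathbf F^{l+1})^\top\boldsymbol\delta^{l+1}. \tag{2}
$$

The gradient with respect to $\mathbf F^1$ is $\boldsymbol\delta^1\mathbf x^\top$.

SPIDE replaces each mask by $\hat m=\mathbf 1\{0<N_T<T\}$. It then evaluates Eq. (2) in $T_B$ steps, with neurons that emit spikes in $\{-1,0,1\}$. The method applies to both feedback and feedforward networks. We work in the feedforward case.

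### 3.3. Wide Random Networks

The entries of $\mathbf F^l$ are $\mathcal N(0,\sigma^2/n)$, where $\sigma>0$ is the *weight scale*. The entries of $\mathbf b^l$ and $\mathbf g$ are $\mathcal N(0,1)$, and those of $\mathbf x$ have a fixed law on $[0,1]$. All entries are independent. We let $n\to\infty$ with everything else fixed.

In this limit, each layer is described by one representative neuron (Appendix A), with

$$
\mu=b+G_*,\qquad I_t=b+G_t,\qquad X_t=t\mu+\xi_t. \tag{3}
$$

Here $b$, $U$ and the centered Gaussian vector $(G_*,G_1,\dots,G_T)$ are independent. We mark the preceding layer by a superscript minus. The covariance of the Gaussian vector is $\sigma^2$ times the second-moment matrix of $(\alpha^-,s_1^-,\dots,s_T^-)$.

Equivalently, put $e_t=N_t-t\alpha$. Then the covariance of $(G_*,\xi_1,\dots,\xi_T)$ is $\sigma^2$ times the second-moment matrix of $(\alpha^-,e_1^-,\dots,e_T^-)$. The input layer has $e_t=0$.

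Throughout, $c$ and $C$ are positive absolute constants, and $c_\sigma>0$ depends only on $\sigma$. Their values may change between occurrences.

## 4. Gradient Alignment of Local Two-stage Schemes

Section 4.1 defines local schemes and reduces their accuracy to a question about one neuron. Section 4.2 treats the SPIDE mask. Sections 4.3 and 4.4 give the lower and upper bounds.

### 4.1. Local Schemes and Forward Records

After the forward stage, each neuron keeps a *record* $R$, which is a measurable function of its own $(b,U,I_1,\dots,I_T)$. We consider three records:

- the *SPIDE record* $\hat m$;
- the *state record* $(N_T,u_T)$;
- the *history record* $(b,U,I_1,\dots,I_T)$, which determines every other record.

A *local scheme* runs for any finite number $T_B$ of backward steps. At step $k$, it computes

$$
\mathbf J^L_k=\mathbf g,\qquad y^l_{k,i}=\psi^l_k\big(R^l_i;J^l_{1,i},\dots,J^l_{k,i}\big),\qquad \mathbf J^{l-1}_k=(\mathbf F^l)^\top\mathbf y^l_k .
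$$

Its output is $\hat\delta_i=\psi(R_i^1;J^1_{1,i},\dots,J^1_{T_B,i})$. The functions are measurable, odd in the vector $J$, bounded by a polynomial in $J$, and independent of $n$. Oddness means that reversing the output error reverses all error signals.

This class contains SPIDE with any loss scale. It also allows other backward neuron models, soft masks and real-valued messages.

The *alignment* of a scheme is the almost sure limit

$$
\mathcal A=\lim_{n\to\infty}\frac{\langle\boldsymbol\delta^1,\hat{\boldsymbol\delta}\rangle^2}{\|\boldsymbol\delta^1\|^2\|\hat{\boldsymbol\delta}\|^2}.
$$

We set $\mathcal A=0$ if $\|\hat{\boldsymbol\delta}\|^2/n\to0$.

**Theorem 1.** *Fix $\sigma>0$, either start, and a record $R^l$ for each layer. Let*

$$
\eta_l=\frac{\mathbb E\operatorname{Var}(m^l\mid R^l)}{\mathbb P(m^l=1)} .
$$

*The maximum alignment of a local scheme is $\prod_{l=1}^L(1-\eta_l)$. Moreover, if each $\tilde m^l$ is a binary function of $R^l$, then Eq. (2) with the masks $\tilde m^l$ is a local scheme, and it satisfies*

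$$
\mathcal A\ge1-3\sum_{l=1}^L\frac{\mathbb P(\tilde m^l\ne m^l)}{\mathbb P(m^l=1)}. \tag{4}
$$

The proof is in Appendix A. The formula does not involve $T_B$, so a longer backward stage cannot make up for a poor record.

### 4.2. Inconsistency of the SPIDE Mask

Consider two neurons with zero start and constant currents $0.6$ and $0.4$. Connect them to a third neuron with weights $0.8$ and $-0.8$ and bias $-0.2$. The third neuron has $\mu=-0.04$, so $m=0$. Its first two currents are $0.6$ and $-1$, so it fires at step 1 and is silent at step 2. Hence $\hat m=1$ for every $T\ge2$.

In a random network, this happens to a constant fraction of every layer after the first.

**Theorem 2.** *For every $\sigma>0$, either start, and all $T,T_B,L\ge1$, every local scheme that uses the SPIDE record satisfies*

$$
\mathcal A\le\exp\big(-c_\sigma(L-1)\big).
$$

The proof is in Appendix B. Already for $L=2$, the SPIDE update stays a fixed angle away from the equilibrium gradient as $T,T_B\to\infty$. The backward stage may solve its linear system perfectly, but that system has the wrong masks.

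### 4.3. Lower Bounds for Richer Records

**Theorem 3.** *There is an absolute constant $\sigma_0>0$ such that the following holds for $0<\sigma\le\sigma_0$, either start, all $T,T_B\ge1$, and $L\ge4$.*

*(a) Every local scheme that uses the state record has $\mathcal A\le\exp\big(-c_\sigma(L-3)/T\big)$.*

*(b) Every local scheme has $\mathcal A\le\exp\big(-c_\sigma(L-3)/T^{3/2}\big)$.*

The proof is in Appendix D. For (b), we show that rounding creates new noise in every temporal direction at every layer. A neuron therefore cannot locate $\mu$ more precisely than order $T^{-3/2}$.

The argument is first made for the random start. It transfers to the zero start because the stray spikes of one layer act as a random initial potential for the next.

### 4.4. Masks that Attain the Bounds

We estimate $\mu$ by some $\tilde\mu$ and use the mask $\tilde m=\mathbf 1\{0<\tilde\mu<1\}$. With $q=\lfloor T/4\rfloor$, define

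$$
\tilde\mu_{\rm state}=\frac{N_T+u_T}{T},\qquad
\tilde\mu_{\rm hist}=\frac1{q^2}\Big(\sum_{t=T-q+1}^{T}(N_t+u_t)-\sum_{t=T-2q+1}^{T-q}(N_t+u_t)\Big).
$$

The second estimate needs one additional accumulator per neuron. Neither changes the forward spikes.

**Theorem 4.** *Let $0<\sigma\le\sigma_0$ and $T\ge4$, and evaluate Eq. (2) with the masks $\tilde m$.*

*(a) Under either start, $\tilde\mu_{\rm state}$ gives $\mathcal A\ge1-CL/T$.*

*(b) Under the random start, $\tilde\mu_{\rm hist}$ gives $\mathcal A\ge1-CL(\log T)^{5/4}/T^{3/2}$.*

The proof is in Appendix E. Theorems 2–4 give Table 1.

At a fixed depth $L\ge4$, they also give the best relative gradient error $\sqrt{1-\mathcal A}$. It has order $1$ for the SPIDE record and $T^{-1/2}$ for the state record. For the history record with random start, it has order $T^{-3/4}$ up to logarithms. In comparison, the firing rates have error at most $2/T$ (Lemma 3).

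**Remark.** For each finite network, the ternary backward stage of SPIDE realizes these masked gradients as $T_B\to\infty$. Scale $\mathbf g$ so that all backward currents in the masked version of Eq. (2) lie in $[-1,1]$. A ternary neuron with cumulative input $X_k$ has signed count $N_k$ equal to the median of $N_{k-1}-1$, $N_{k-1}+1$ and an integer nearest to $X_k$. If $X_k/k\to\beta\in[-1,1]$, induction gives

$$
|N_k-\beta k|\le\tfrac12+\max_{j\le k}|X_j-\beta j|=o(k).
$$

Applying this from layer $L$ down to layer 1 proves the claim.

## 5. Conclusion

In wide Gaussian feedforward networks, the forward record determines the best accuracy of local spike-based backpropagation. The SPIDE record loses a constant fraction of the alignment per layer. At small weight scales, the final state reduces this loss to order $1/T$. No local record reduces it below order $T^{-3/2}$, and with a random start this is attained up to logarithms.

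These results concern the equilibrium gradient at initialization and do not imply that training with SPIDE fails. The constant $\sigma_0$ is not optimized, and Theorems 3 and 4 do not cover critical initialization. We have not proved Theorem 4(b) for the zero start. Schemes that change the forward spike code, or decode individual synapses nonlinearly, lie outside our model.

## Appendix A. Proof of Theorem 1

We use the Master Theorem of Yang (2020, Theorem 2.10, Box 1 and Remark 2.12). It concerns finitely many vectors generated from initial vectors with i.i.d. Gaussian coordinates. The allowed operations are polynomially bounded coordinatewise maps, and multiplication by independent matrices with i.i.d. $\mathcal N(0,\sigma^2/n)$ entries or by their transposes.

The theorem says that coordinate averages of polynomially bounded functions of these vectors converge almost surely to expectations of scalar variables. A product $\mathbf F\mathbf a$ is represented by a centered Gaussian $\hat G_a$ plus a correction, with the following rules.

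- Products with the same matrix have covariance $\mathbb E\hat G_a\hat G_{a'}=\sigma^2\mathbb E[aa']$.
- The Gaussian families of different matrices are independent of each other and of the initial vectors. Here $\mathbf F$ and $\mathbf F^\top$ count as different.
- The correction for $\mathbf F^\top\mathbf y$ vanishes if $\mathbb E[y\hat G_a]=0$ for every earlier product $\mathbf F\mathbf a$. The same holds with $\mathbf F$ and $\mathbf F^\top$ exchanged.

Generate $\mathbf x$ and the initial potentials as functions of Gaussian vectors, and perform all forward products first. They have no corrections, which gives Eq. (3).

By induction, every backward variable is an odd function of $g$ and the backward Gaussians. These are independent of the forward variables, so the backward corrections vanish as well. Thus in layer $l$ we have $\delta=mz$, where $(z,J_1,\dots,J_{T_B})$ is centered Gaussian and independent of $(m,R)$. For $l<L$, its covariance is $\sigma^2$ times the second-moment matrix of $(\delta^{l+1},y_1^{l+1},\dots,y^{l+1}_{T_B})$.

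Let $\chi_l=\mathbb E[\mathbb E(\delta\mid R,J)^2]/\mathbb E\delta^2$ in layer $l$. This is the largest squared cosine between $\delta$ and a function of $(R,J)$, so $\mathcal A\le\chi_1$. Independence gives

$$
\chi_l=(1-\eta_l)\,\frac{\mathbb E[\mathbb E(z\mid J)^2]}{\mathbb Ez^2}.
$$

The last ratio is 1 for $l=L$. For $l<L$, Gaussian conditional expectation is linear. The ratio is therefore the largest squared cosine between $\delta^{l+1}$ and a linear combination of the $y_k^{l+1}$, which is at most $\chi_{l+1}$. This proves the upper bound.

For the one-step scheme $y^l=h_l(R^l)J^l$, the covariance recursion gives

$$
\mathcal A=\prod_l\frac{(\mathbb E[m^lh_l])^2}{\mathbb E m^l\;\mathbb Eh_l^2}.
$$

The choice $h_l=\mathbb E(m^l\mid R^l)$ attains the upper bound.

For $h_l=\tilde m^l$, put $x=\mathbb P(\tilde m^l\ne m^l)/\mathbb P(m^l=1)$. The corresponding factor is at least $(1-x)_+^2/(1+x)\ge(1-3x)_+$. This gives Eq. (4). ∎

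## Appendix B. Proof of Theorem 2

Two facts hold in every layer $l\ge1$:

$$
(s_t-s_1)(\alpha-s_1)\ge0,\qquad \mathbb E(\alpha-s_1)^2\ge\tfrac1{16}\mathbb P(\tfrac14\le\mu\le\tfrac34)\ge c_\sigma. \tag{5}
$$

The first follows by checking $s_1=0$ and $s_1=1$. The second holds because $\mu$ is centered Gaussian with variance in $[1,1+\sigma^2]$.

**Lemma 1.** *Let $T\ge2$, and take either start. In every layer, $\mathbb P(s_1=1,s_2=0,0<\mu\le\frac45)\ge c_\sigma$. In every layer $l\ge2$, also $\mathbb P(s_1=1,s_2=0,\mu<0)\ge c_\sigma$.*

*Proof.* Put $P=G_2-G_1$ and $P_*=G_*-G_1$. Both have variance at most $\sigma^2$. Šidák's inequality says that a symmetric rectangle has at least the product of its marginal probabilities under a centered Gaussian law. So $E_1=\{|P|,|P_*|\le\frac15\}$ has probability at least $c_\sigma$.

For $l\ge2$, Eq. (5) gives $\operatorname{Cov}(P,P_*)\ge0$ and $\operatorname{Var}P_*\ge c_\sigma$. By Slepian's inequality, $E_0=\{P\le0,P_*\le-1\}$ has probability at least $\frac12\mathbb P(P_*\le-1)\ge c_\sigma$.

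Intersect either event with $\{|G_1|\le K\}$, where $K=K(\sigma)$ is large enough to keep half its probability. The variables $b$ and $U$ are independent of the $G$'s. With conditional probability at least $c_\sigma$, we therefore have $U\in[0,\frac14]$ and $U+I_1\in[\frac12,\frac35]$.

Then $s_1=1$, $u_1\le-\frac25$ and $I_1\in[\frac14,\frac35]$. Also $I_2=I_1+P\le\frac45$, so $s_2=0$. Finally, $\mu=I_1+P_*$ lies in $[\frac1{20},\frac45]$ on $E_1$ and is negative on $E_0$. ∎

For $T\ge2$, both events of Lemma 1 force $\hat m=1$, and they have different values of $m$. Since $a^2+(1-a)^2\ge\frac12$ for all $a$, we get $\eta_l\ge c_\sigma$ for $l\ge2$. For $T=1$, the record is constant and $\eta_l=\mathbb P(m=0)\ge\frac12$. Theorem 1 completes the proof. ∎

## Appendix C. Estimates for a Single Neuron

From now on, $\sigma\le\sigma_0\le\frac12$. We decrease the absolute constant $\sigma_0$ finitely many times.

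Write $[y]=\lfloor y+\frac12\rfloor$, and let $\operatorname{med}$ denote the median. Set $\xi_0=Y_0=0$ and

$$
Y_t=\operatorname{med}(X_t,\,Y_{t-1},\,Y_{t-1}+1),\qquad Z_t=Y_t-t\alpha .
$$

Eq. (1) says that $N_t=\operatorname{med}([U+X_t],N_{t-1},N_{t-1}+1)$. Rounding commutes with medians and integer shifts, so

$$
N_t=[U+Y_t],\qquad |e_t-Z_t|\le1. \tag{6}
$$

The process $Y$ does not depend on $U$. For $0<\mu<1$,

$$
Z_\tau=\operatorname{med}(\xi_\tau,\,Z_{\tau-1}-\mu,\,Z_{\tau-1}+1-\mu). \tag{7}
$$

For $0\le h\le t$, let $Z_t^h$ be the solution of Eq. (7) at time $t$ when it is restarted from $\xi_{t-h}$ at time $t-h$. Thus $Z_t^t=Z_t$. Define

$$
M=\max_{\tau\le T}|\xi_\tau|,\qquad M_t(a)=\max_{\tau\le t}\big(|\xi_\tau|-a(t-\tau)\big).
$$

**Lemma 2.** *Fix a path $\xi$ and $0\le a\le\frac12$.*

*(i) If $a\le\mu\le1-a$, then $|Z_t^h|\le M_t(a)$.*

*(ii) The function $Z_t^h$ is continuous and piecewise affine in $(\mu,\xi)$. On each piece it equals $\xi_{t-\lambda}-\lambda\mu$ plus an integer, for some lag $\lambda\in\{0,\dots,h\}$. Moreover, $\int_a^{1-a}\lambda\,d\mu\le2M_t(a)$.*

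*(iii) If $h\ge1$, then $\int_0^1|Z_t-Z_t^h|\,d\mu\le4M^2/h$.*

*Proof.* For (i), iterate

$$
\min(\xi_\tau,Z_{\tau-1}+1-\mu)\le Z_\tau\le\max(\xi_\tau,Z_{\tau-1}-\mu).
$$

The form of the pieces in (ii) follows by induction. Then $\lambda=-\partial_\mu Z_t^h$, and (i) bounds the integral.

For (iii), let $Z(\mu,z)$ be the solution at time $t$ started from $z\in[-M,M]$ at time $t-h$. Each update lies between the previous value and $\xi_\tau$, so $|Z|\le M$. On each piece, $Z$ either does not depend on $z$ or equals $z-h\mu$ plus an integer. Hence $0\le h\,\partial_zZ\le-\partial_\mu Z$. Integrating in both variables gives

$$
h\int_0^1\big(Z(\mu,M)-Z(\mu,-M)\big)\,d\mu\le4M^2 .
$$

Both $Z_t$ and $Z_t^h$ lie between these two solutions. ∎

**Lemma 3.** *Let $\xi$ be centered Gaussian with variances at most $4\sigma^2$. For each $t$ there is a random variable $Q$, each of whose moments is bounded by an absolute constant, such that*

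$$
M_t(a)\le2\sigma Q\sqrt{\log(2+2Q^2/a^2)}\qquad\text{for all }a>0. \tag{8}
$$

*Under either start, every layer satisfies $\|e_t\|_2\le2$ and $\operatorname{Var}\xi_t\le4\sigma^2$ for all $t$.*

*Proof.* Take $Q=\max_k|\xi_{t-k}|/(2\sigma\sqrt{\log(k+2)})$. The bound $\mathbb P(Q>y)\le2\sum_{k\ge0}(k+2)^{-y^2/2}$ controls its moments. The term $|\xi_{t-k}|-ak$ is negative when $k>2Q^2/a^2$. This proves Eq. (8).

For the second claim, suppose that $\|e^-_t\|_2\le2$ for all $t$, so $\operatorname{Var}\xi_t\le4\sigma^2$. Put $a=\operatorname{dist}(\mu,\{0,1\})$. For $0<\mu<1$, Lemma 2 gives $|Z_t|\le M_t(a)$. Otherwise,

$$
0\le Z_t\le\max_{\tau\le t}X_\tau\quad(\mu\le0),\qquad \min_{\tau\le t}(X_\tau-\tau)\le Z_t\le0\quad(\mu\ge1). \tag{9}
$$

In these cases $|Z_t|\le\max_\tau(|\xi_\tau|-a\tau)$, which obeys a bound of the form (8).

The density of $\mu$ is at most 1, so $\log(1+a^{-2})$ has bounded moments. Hölder's inequality gives $\|Z_t\|_2\le C\sigma$. By Eq. (6), $\|e_t\|_2\le1+C\sigma\le2$, which closes the induction. ∎

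A *test neuron* is a neuron of the form (3) with random start, driven by any centered Gaussian vector $(G_*,\xi)$ with $\operatorname{Var}G_*\le\sigma^2$ and $\operatorname{Var}\xi_t\le4\sigma^2$. Under the random start, every layer is a test neuron. Write $\operatorname{Var}_U$ for the variance over $U$ alone.

**Lemma 4.** *For a test neuron and all $d\in\mathbb R^T$,*

$$
\mathbb E\operatorname{Var}_U\Big(\sum_{t=1}^Td_tN_t\Big)\ge c\sum_{t=1}^Td_t^2 .
$$

*Proof.* Let $\operatorname{saw}(y)=y-[y]$, and extend $d$ by $d_0=-\sum_{t\ge1}d_t$. By Eq. (6),

$$
\sum_{t\ge1}d_tN_t=\sum_{t\ge1}d_tY_t-\sum_{t\ge0}d_t\operatorname{saw}(U+Y_t).
$$

The Fourier coefficient of $\operatorname{saw}$ at frequency 2 has modulus $1/(4\pi)$. By Bessel's inequality, the variance over $U$ is at least $c|S|^2$, where $S=\sum_{t\ge0}d_t\mathrm e^{4\pi iY_t}$.

Fix $\xi$. For $\mu\in K=[\frac14,\frac34]$, write $S=S_0+S_1$ with

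$$
S_0=\sum_td_t\mathrm e^{4\pi i(t\mu+\xi_t)},\qquad S_1=\sum_td_t\mathrm e^{4\pi i(t\mu+\xi_t)}a_t(\mu),\qquad a_t=\mathrm e^{4\pi i(Z_t-\xi_t)}-1 .
$$

Orthogonality gives $\int_K|S_0|^2=\frac12\|d\|^2$. By Lemma 2, the supremum and total variation of $a_t$ on $K$ are at most $CM_t(\frac14)$.

To bound $S_1$, we use Carleson's theorem in its real-line form (Carleson, 1966; Kenig and Tomas, 1980). For $f\in L^2(K)$, it says that

$$
f^*(x)=\sup_{y\in K}\Big|\int_{1/4}^yf(\mu)\mathrm e^{2\pi ix\mu}d\mu\Big|\quad\text{satisfies}\quad\|f^*\|_{L^2(\mathbb R)}\le C\|f\|_2 .
$$

Each partial integral $H(x)$ obeys $|H(j)|^2\le2\int_j^{j+1}(|H|^2+|H'|^2)$, and $H'$ is the partial integral of $2\pi i\mu f$. Therefore $\sum_{j\in\mathbb Z}f^*(j)^2\le C\|f\|_2^2$.

Integration by parts gives $|\int_KfS_1|\le C\sum_t|d_t|M_t(\frac14)f^*(2t)$. By Cauchy–Schwarz, duality and Eq. (8),

$$
\mathbb E\int_K|S_1|^2\le C\sum_td_t^2\,\mathbb EM_t(\tfrac14)^2\le C\sigma^2\|d\|^2 .
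$$

The event $|G_*|\le1$ has probability at least $\frac12$. On it, the density of $\mu$ given $(G_*,\xi)$ is at least $c$ on $K$. Using $|S|^2\ge\frac12|S_0|^2-|S_1|^2$, we obtain $\mathbb E|S|^2\ge c(\frac18-C\sigma^2)\|d\|^2$. This proves the lemma for small $\sigma_0$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 5.** *Under either start, in every layer $l\ge3$, the law of $(\mu,U+X_1,\dots,U+X_T)$ is at least $c_\sigma$ times the corresponding law of some test neuron.*

*Proof.* Only the zero start needs an argument. We first show that in every layer from the second onward,

$$
\mathbb P\big(\mu<0,\ (s_1,\dots,s_T)=(1,0,\dots,0)\big)\ge c_\sigma. \tag{10}
$$

Write $\xi_t=\rho_t\xi_1+\xi_t'$, with $\xi'$ independent of $\xi_1$. Eq. (5) and Lemma 3 bound $\rho_t$ uniformly in $t$ and in the layer. Also,

$$
t-\rho_t=\frac{\sum_{\tau\le t}\mathbb E[(s^-_\tau-s^-_1)(\alpha^--s^-_1)]}{\mathbb E(\alpha^--s_1^-)^2}.
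$$

All terms are nonnegative by Eq. (5), and the term $\tau=2$ is at least $c_\sigma$ by Lemma 1. Hence $t-\rho_t\ge\theta t$ for all $t\ge2$, with $\theta=\theta(\sigma)\in(0,1]$.

Consider the event that $\xi_1\ge2/\theta$ and $\xi'_t\le t$ for all $t\ge2$. It has probability at least $c_\sigma$, because $\sum_{t\ge2}\mathrm e^{-t^2/2}<\frac12$. As in Lemma 1, we may also require $I_1\in[\frac12,\frac35]$ at the cost of a factor $c_\sigma$. Then $s_1=1$ and $\mu=I_1-\xi_1<0$. For $t\ge2$,

$$
X_t=tI_1-(t-\rho_t)\xi_1+\xi'_t<0 .
$$

This proves Eq. (10).

On the event in Eq. (10), $(\alpha,e_1,\dots,e_T)$ equals $v=(0,1,\dots,1)$. In the next layer, the covariance of $(G_*,\xi)$ therefore dominates $c_\sigma vv^\top$. So $(G_*,\xi)$ is distributed as a centered Gaussian vector with no larger variances, plus an independent term $U'v$ with $U'\sim\mathcal N(0,c_\sigma)$.

The variable $U'$ enters exactly as an initial potential does. Its density is bounded below on $[-\frac12,\frac12)$ by a constant depending only on $\sigma$. ∎

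The spike train, $u_T$, $\alpha$ and $m$ are functions of the vector in Lemma 5. Lower bounds on their mean squared estimation errors thus transfer from test neurons to all layers $l\ge3$.

*Proof of (a).* Take a test neuron and condition on $(G_*,\xi)$ with $|G_*|\le1$. Consider the translation

$$
(\mu,U)\mapsto\big(\mu+\tfrac1{4T},\,U-\tfrac14\big),\qquad -\tfrac1{4T}<\mu<0,\quad -\tfrac14\le U<\tfrac12 .
$$

It changes $m$ from 0 to 1 and preserves $U+X_T$. It raises each $X_t$, and hence $Y_T$, by an amount in $[0,\frac14]$ that does not depend on $U$.

For each $\mu$, it therefore preserves $N_T=[U+Y_T]$ on a set of values of $U$ of length at least $\frac12$. On that set it also preserves $u_T=U+X_T-N_T$.

We have paired two sets of area at least $1/(8T)$ with equal records and opposite masks. The density of $(\mu,U)$ is at least $c$ on both. Thus every function $h$ has $\mathbb E(m-h(N_T,u_T))^2\ge c/T$. Lemma 5 gives $\eta_l\ge c_\sigma/T$ for $l\ge3$, and Theorem 1 applies.

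*Proof of (b).* In a layer $l\ge3$, let

$$
v_l=\min_d\mathbb E\Big(\alpha-\sum_td_tN_t\Big)^2 .
$$

Choose an absolute $\varepsilon>0$ with $\|\alpha\|_2\ge2\varepsilon$ in every layer. If $\|d\|\le\varepsilon T^{-3/2}$, then $|\sum_td_tN_t|\le\varepsilon$, and the mean squared error is at least $\varepsilon^2$. Otherwise, Lemmas 4 and 5 bound it below by $c_\sigma T^{-3}$, since $\alpha$ does not depend on $U$. Hence $v_l\ge c_\sigma T^{-3}$.

In layer $l+1$, given the history record, $\mu$ is Gaussian with variance $\omega^2=\sigma^2v_l\le\frac14$. Its conditional mean $\hat\mu$ is centered Gaussian with variance in $[1,2]$.

The event $0\le\hat\mu\le\omega$ has probability at least $c\omega$. On it, both $\mu<0$ and $0<\mu<1$ have conditional probability at least $c$. Therefore $\eta_{l+1}\ge c\omega\ge c_\sigma T^{-3/2}$, and Theorem 1 applies. ∎

## Appendix E. Proof of Theorem 4

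For both estimates, $\tilde\mu-\mu$ is a function of $(U,\xi)$. Given these variables, $\mu$ has density at most 1. Hence

$$
\mathbb P(\tilde m\ne m)\le2\,\mathbb E|\tilde\mu-\mu|. \tag{11}
$$

Since $\tilde\mu_{\rm state}-\mu=(U+\xi_T)/T$ and $\mathbb P(m=1)\ge c$, Lemma 3 and Eq. (4) prove (a).

For (b), take the random start. We show that the count errors become nearly stationary and decorrelate over time, uniformly in depth. Define

$$
D(t,t')=\mathbb E(e_{t'}-e_t)^2\le16,\qquad \Gamma(t,t')=\mathbb E[\alpha(e_{t'}-e_t)],\quad|\Gamma|\le4 .
$$

Two pairs $t<t'$ and $r<r'$ in $\{w,\dots,T\}$ are *$w$-matched* if their gaps are equal, or if both gaps are at least $w$. A layer is *$\Lambda$-regular* if, for every integer $w\ge1$ and all $w$-matched pairs,

$$
|D(t,t')-D(r,r')|\le\Lambda/w,\qquad|\Gamma(t,t')|\le\Lambda/w .
$$

The input layer is 0-regular.

**Lemma 6.** *If layer $l-1$ is $\Lambda$-regular, then layer $l$ is $(C\log^{3/2}T+C\sigma\Lambda)$-regular.*

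*Proof.* The case $w=1$ is immediate. Let $w\ge2$ and $h=\lfloor w/2\rfloor\ge w/3$. We use the Gaussian bound $\mathbb E(1+M)^3\le C\log^{3/2}T$.

As a function of $U$, the increment $N_{t'}-N_t$ is an unbiased rounding of $Y_{t'}-Y_t$. Let $B(y)=\{y\}(1-\{y\})$, where braces denote the fractional part. Then

$$
D(t,t')=\mathbb E\big[(Z_{t'}-Z_t)^2+B(Y_{t'}-Y_t)\big],\qquad\Gamma(t,t')=\mathbb E[\alpha(Z_{t'}-Z_t)].
$$

The function $B$ is 1-Lipschitz and 1-periodic, with mean $\frac16$.

**Step 1: Remove silent and saturated neurons.** For $\mu\notin(0,1)$, Eq. (9) gives $|Z_\tau|\le M$. Moreover, $Z$ can change at time $\tau$ only if $|\xi_\tau|>\tau\operatorname{dist}(\mu,[0,1])$.

Both integrands thus vanish unless this distance is at most $M/w$. Given $(G_*,\xi)$, the values of $\mu\notin(0,1)$ with that property have probability at most $2M/w$. These neurons contribute at most $C\log^{3/2}T/w$.

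**Step 2: Average the rounding term and restart.** Suppose that $\nu=t'-t\ge w$. Condition on $(G_*,\xi)$, and let $p$ be the conditional density of $\mu$, a Gaussian density of variance 1.

On $(0,1)$, the function $\varphi(\mu)=Y_{t'}-Y_t$ has derivative $\nu-\lambda'+\lambda$, where $\lambda,\lambda'$ are the lags of $Z_t,Z_{t'}$. Let $B_1$ be a periodic primitive of $B-\frac16$. Then

$$
\nu\int_0^1\big(B(\varphi)-\tfrac16\big)p=\int_0^1(B_1\circ\varphi)'p+\int_0^1\big(B(\varphi)-\tfrac16\big)(\lambda'-\lambda)p .
$$

By integration by parts and Lemma 2(ii), the right side has absolute value at most $C(1+M)$. So for gaps of at least $w$, the remaining $B$ term equals $\frac16\mathbb P(m=1)+O(\sqrt{\log T}/w)$.

For $D$, it remains to compare $\mathbb E[m\,\Phi_\mu(Z_{t'}-Z_t)]$ between the two pairs. Here $\Phi_\mu(z)=z^2+B(\nu\mu+z)$ if both gaps equal $\nu$, and $\Phi_\mu(z)=z^2$ otherwise. For $\Gamma$, it remains to bound $\mathbb E[m\mu(Z_{t'}-Z_t)]$.

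In these expressions, replace $Z$ by $Z^h$. By Lemma 2(iii), this costs at most $C\log^{3/2}T/w$. They now depend on $\xi$ only through the windows $\{t-h,\dots,t\}$ and $\{t'-h,\dots,t'\}$, whose indices are all at least $h$.

**Step 3: Separate the noise from $\mu$.** Write $\xi_\tau=\zeta_\tau+k_\tau\mu$, with $\zeta$ centered Gaussian and independent of $\mu$. On the windows,

$$
|k_{\tau'}-k_\tau|=\frac{\sigma^2|\Gamma^-(\tau,\tau')|}{\operatorname{Var}\mu}\le\frac{\sigma^2\Lambda}h .
$$

The map $\xi\mapsto Z_t^h$ commutes with adding a constant and is 1-Lipschitz in the supremum norm. Lemmas 2(i) and 3 bound its moments under both $\xi$ and $\zeta$. Replacing $\xi$ by $\zeta$ therefore costs at most $C\sigma^2\Lambda/w$.

Let $\bar p\le1$ be the density of $\mu$. The expression for $D$ has become the expectation of

$$
f(\zeta)=\int_0^1\Phi_\mu(Z^h_{t'}-Z^h_t)\,\bar p\,d\mu .
$$

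Since $\mathbb E\zeta=0$, the expression for $\Gamma$ is the difference, between the windows at $t'$ and at $t$, of the expectations of

$$
f(\zeta)=\int_0^1\mu\,(Z_t^h-\zeta_t)\,\bar p\,d\mu .
$$

In each case, identify the two index sets in increasing order. We must then compare $\mathbb Ef(\zeta^0)$ with $\mathbb Ef(\zeta^1)$ for one function $f$, which is invariant under adding a constant to all coordinates.

For $l=1$ both vectors vanish, so assume $l\ge2$. Corresponding pairs of indices are $h$-matched, and

$$
\mathbb E(\zeta_{\tau'}-\zeta_\tau)^2=\sigma^2D^-(\tau,\tau')-\sigma^4\Gamma^-(\tau,\tau')^2/\operatorname{Var}\mu .
$$

The increment variances of $\zeta^0$ and $\zeta^1$ thus differ by at most $\varepsilon=C\sigma^2\Lambda/w$.

For any vector $d$, Cauchy–Schwarz and $\operatorname{Var}\mu=1+\operatorname{Var}G_*$ give

$$
\operatorname{Var}(d\cdot\zeta)=\operatorname{Var}(d\cdot\xi)-\frac{\operatorname{Cov}(d\cdot\xi,G_*)^2}{\operatorname{Var}\mu}\ge\frac{\operatorname{Var}(d\cdot\xi)}{\operatorname{Var}\mu}.
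$$

By Lemma 4 in layer $l-1$, both covariance matrices dominate $\kappa^2I$, where $\kappa=c\sigma$.

**Step 4: Compare the Gaussian vectors.** We claim that

$$
|\mathbb Ef(\zeta^1)-\mathbb Ef(\zeta^0)|\le C\varepsilon/\kappa, \tag{12}
$$

with $C$ independent of the window length.

Represent $\zeta^j$ as $\bar\zeta^j+\kappa W$, where $W$ is standard Gaussian and $\bar\zeta^0,\bar\zeta^1,W$ are independent. Put $\bar\zeta^\theta=\sqrt{1-\theta}\,\bar\zeta^0+\sqrt\theta\,\bar\zeta^1$ and $\bar f(y)=\mathbb Ef(y+\kappa W)$. The function $\bar f$ is smooth, with polynomially bounded derivatives. Gaussian interpolation gives

$$
\frac d{d\theta}\mathbb E\bar f(\bar\zeta^\theta)=\frac12\sum_{\tau,\tau'}\Delta_{\tau\tau'}\,\mathbb E\,\partial_\tau\partial_{\tau'}\bar f(\bar\zeta^\theta),
$$

where $\Delta$ is the difference of the covariance matrices.

The rows of the Hessian sum to zero. We may therefore replace $\Delta$ by $-\frac12$ times the difference of the increment variances, so that $|\Delta_{\tau\tau'}|\le\varepsilon$. Gaussian integration by parts gives

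$$
\mathbb E\,\partial_\tau\partial_{\tau'}\bar f(\bar\zeta^\theta)=\kappa^{-1}\mathbb E\big[W_{\tau'}\,\partial_\tau f(\bar\zeta^\theta+\kappa W)\big].
$$

Define the *age* of an index as its distance to the first window end at or after it. For $k\ge0$, let block $\mathcal B_k$ contain the indices with age in $[2^k-1,2^{k+1}-1)$. Blocks $0,\dots,k$ contain at most $2^{k+2}$ indices in total.

For each pair $\tau,\tau'$, use the symmetry of the Hessian to keep the derivative on an index in the higher block. This gives

$$
\Big|\frac d{d\theta}\mathbb E\bar f\Big|\le\frac1\kappa\sum_k\Big\|\max_{\tau\in\mathcal B_k}|\Xi_\tau|\Big\|_2\;\Big\|\sum_{\tau\in\mathcal B_k}|\partial_\tau f|\Big\|_2 . \tag{13}
$$

Here each $\Xi_\tau$ is a combination of at most $2^{k+2}$ coordinates of $W$, with coefficients of size at most $\varepsilon$. The first norm is therefore at most $C\varepsilon2^{k/2}\sqrt{k+1}$.

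For the second norm, Lemma 2(ii) shows that $Z_t^h$ depends locally only on the coordinate at lag $\lambda$. For $k\ge1$, we get

$$
\sum_{\tau\in\mathcal B_k}|\partial_\tau f|\le C\int_0^1\big(1+|Z_t^h|+|Z_{t'}^h|\big)\,\mathbf 1\{\max(\lambda,\lambda')\ge2^k-1\}\,d\mu .
$$

If there is only one window, omit the primed terms. By Lemma 2(ii) with $a=2^{-k}$, the set in the indicator has length at most

$$
C2^{-k}\big(1+M_t(2^{-k})+M_{t'}(2^{-k})\big),
$$

where the maxima are taken within the windows.

The interpolated vector has variances at most $4\sigma^2$, so Eq. (8) applies to it. Together with Lemma 2(i), this also bounds every moment of $\int_0^1(1+|Z_t^h|+|Z_{t'}^h|)^4d\mu$. Apply Hölder's inequality in $\mu$ with exponents $4$ and $\frac43$, and then Cauchy–Schwarz in probability. The second norm in Eq. (13) is at most $C(2^{-k}\sqrt{k+1})^{3/4}$. This also holds for $k=0$, by dropping the indicator.

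The right side of Eq. (13) is now at most

$$
\frac{C\varepsilon}\kappa\sum_{k\ge0}2^{-k/4}(k+1)^{7/8}\le\frac{C\varepsilon}\kappa .
$$

Integrating over $\theta$ proves Eq. (12). Since $\varepsilon/\kappa\le C\sigma\Lambda/w$, the four steps prove the lemma. ∎

Choose $\sigma_0$ so that $C\sigma_0\le\frac12$ in Lemma 6. By induction, every layer is $\Lambda$-regular with $\Lambda=C\log^{3/2}T$.

Write $\tilde\mu_{\rm hist}=\sum_td_t(U+X_t)$, where $d_t=\pm q^{-2}$ on the last $2q$ steps. We have $\sum_td_t=0$ and $\sum_ttd_t=1$, so $\tilde\mu_{\rm hist}-\mu=\sum_td_t\xi_t$. For any constant $\bar D$,

$$
\mathbb E(\tilde\mu_{\rm hist}-\mu)^2=-\frac{\sigma^2}2\sum_{t,t'}d_td_{t'}\big(D^-(t,t')-\bar D\big).
$$

Take $\bar D=D^-(2q,T)$. Every pair $t<t'$ in the support of $d$ is $(t'-t)$-matched with $(2q,T)$. Hence $|D^-(t,t')-\bar D|\le\Lambda/(t'-t)$, and

$$
\mathbb E(\tilde\mu_{\rm hist}-\mu)^2\le Cq^{-3}(1+\Lambda\log T)\le CT^{-3}\log^{5/2}T .
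$$

Eqs. (11) and (4) now prove (b). ∎
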